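# On a short proof of the stability of a calibrated predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratsaby (AISTATS 2018) bounds the discrepancy between the margin errors that a calibrated predictor makes on two samples of a binary Markov chain. We give a short proof that uses no cover of the function class and no discretization of the margin. The set on which a predictor errs is rounded up to a union of cells, and one union bound treats all predictors and all margins. The resulting bound has no logarithmic factor and does not depend on the sensitivity parameter. It implies Ratsaby's theorem with its printed constants for every environment except first-order chains close to a fair coin. For some of those chains we show that the printed statement is false. Once one constant is corrected, our proof gives the theorem for all environments.

## 1 Introduction

Let $\{X_t:t\in\mathbb Z\}$ be a stationary Markov chain of order $k^*$ with values in $\{-1,1\}$, called the *environment*. A predictor guesses each bit from the preceding $k$ bits. In [7], Ratsaby selects a predictor and a margin by minimizing a penalized error on one sample. His main result, Theorem 7, bounds how much worse this predictor can perform on a second sample.

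The approach of [7] rests on $l_\infty$-covers of a class of real-valued margin functions, whose size is bounded in [1], and on concentration bounds that allow a sample-dependent margin. The proofs are deferred to [8], and related questions are studied in [9]. We have not had access to the text of [8] or [9], so our comparison relies on the account in [7].

In the current paper we work with sets instead of functions. Split the state space into $N$ cells of small diameter. The margin-error set of any predictor can be enlarged to one of $3^N$ fixed sets, at the cost of increasing the margin by one cell diameter. These sets depend on neither the predictor nor the margin, so it suffices to compare their frequencies in the two samples. Apart from Hölder's and Markov's inequalities, the only result that this proof quotes is Hoeffding's lemma.

The closest earlier argument is that of Xu and Mannor [10]. They derive generalization bounds from the frequencies of unions of cells, take a union bound over the number of cells, and treat large-margin classifiers and Doeblin chains. We combine their method with the width of [1]. Our concentration lemma also follows known lines: a martingale estimate [2, 3] and a splitting of the sum into residue classes [4, 5]. Kachaiev [6] gives a short proof of a Hoeffding inequality under a one-step spectral gap, but a chain of overlapping words has no such gap. Our contribution is to observe that the rounding in Lemma 2 yields the theorem of [7] in a stronger form, and to correct its statement.

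The correction is needed because, for first-order chains, the bound printed in [7] tends to zero as the chain approaches a fair coin, even with the sample sizes fixed. Section 7 states where we recover the printed constant and how to repair it elsewhere. Section 8, which is not part of the proof, gives a counterexample to the printed statement.

## 2 Setup

We use the model of [7]. Let $\mathbb S_k:=\{-1,1\}^k$ and
$$S_t:=(X_{t-k+1},\dots,X_t),\qquad S_t^*:=(X_{t-k^*+1},\dots,X_t).$$
Let $Q$ be the transition matrix of $\{S_t^*\}$. As in [7], some power of $Q$ has only positive entries. Let $Q^{l_0}$ be the first such power and $\mu_0$ its least entry. Put
$$\theta:=1-2^{k^*}\mu_0\in[0,1),\qquad r:=\max\{1,\,k-k^*+2\}.$$

Two cases are allowed in [7]: (i) $\theta>0$, and (ii) $\theta=0$ with every bit a fair coin toss. The bound of [7] has the leading factor $r\rho$, where
$$\rho:=\begin{cases}\dfrac{\theta}{2\mu_0}&\text{in case (i) with } l_0=1,\\[2ex] \dfrac{2^{k^*-1}}{\theta^{(l_0-1)/l_0}\,(1-\theta^{1/l_0})}&\text{in case (i) with } l_0\ge2,\\[2ex] 2^{k^*-1}&\text{in case (ii).}\end{cases}\tag{1}$$
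Our leading factor is
$$\kappa:=\frac{\sqrt b}{2(1-\theta)},\qquad\text{where } b:=r+l_0-1.\tag{2}$$

Let $\mathsf d$ be the shortest-path metric of the undirected De Bruijn graph on $\mathbb S_k$, in which a word is joined to the words obtained by deleting its first bit and appending a bit. Its diameter is $k$. Denote by $N_\alpha$ the least number of closed balls of radius $\alpha$ that cover $\mathbb S_k$.

The first sample $X^{(m)}$ has the law of $\{X_t\}_{t=1-\max\{k,k^*\}}^{m}$, and the second sample $X^{(n)}$ is defined likewise. They need not be independent. For $A\subseteq\mathbb S_k\times\{-1,1\}$ let
$$P(A):=\mathbb P\big((S_{t-1},X_t)\in A\big),\qquad P_m(A):=\frac1m\sum_{t=1}^m\mathbb I\{(S_{t-1},X_t)\in A\},$$
and define $P_n(A)$ in the same way from the second sample. The subscripts $m$ and $n$ identify the sample even when the two sizes are equal.

## 3 Prediction rules and margin

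Let $\mathcal H$ be the set of all functions $h:\mathbb S_k\to\{-1,1\}$. Such a function predicts $X_t$ by $h(S_{t-1})$. Its *width* [1] and its *margin function* are
$$w_h(s):=\min\{\mathsf d(s,s'):h(s')\ne h(s)\},\qquad f_h(s):=h(s)w_h(s),$$
with $\min\emptyset=\infty$. For $\gamma>0$ define the *margin-error set*
$$M_h^{(\gamma)}:=\{(s,x):xf_h(s)<\gamma\}.$$
The empirical margin errors are $L_m^{(\gamma)}(h):=P_m(M_h^{(\gamma)})$ and $L_n^{(\gamma)}(h):=P_n(M_h^{(\gamma)})$. They are nondecreasing in $\gamma$.

We use the following description of this set:
$$(s,x)\in M_h^{(\gamma)}\iff h(s')\ne x\ \text{ for some } s' \text{ with }\mathsf d(s,s')<\gamma.\tag{3}$$
Indeed, if $h(s)\ne x$ then both sides hold, and if $h(s)=x$ then both say that $w_h(s)<\gamma$.

## 4 Calibrated predictor

For $0<\delta\le1$ and $0<\gamma\le k$, the penalty of [7] is
$$\xi(m,\gamma,\delta):=r\rho\sqrt{\frac2m\Big(c_\gamma+\ln\frac1\delta\Big)},\qquad c_\gamma:=\Big(1+(N_{\gamma/12}+1)\log_2\frac{30k}{\gamma}\Big)\ln2.\tag{4}$$
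A *calibrated predictor* $(h_m,\gamma_m)$ is a minimizer of $L_m^{(\gamma)}(h)+\xi(m,\gamma,\delta)$ over $\mathcal H\times(0,k]$ with the largest possible $\gamma$. Our bound will hold for all pairs $(h,\gamma)$ at once, so the selection rule matters only in section 8.

We need concentration only for one fixed set.

**Lemma 1.** *For every $A\subseteq\mathbb S_k\times\{-1,1\}$, every $n\ge1$ and $u>0$, and either choice of sign,*
$$\mathbb P\Big(\pm\big(P_n(A)-P(A)\big)>\kappa\sqrt{2u/n}\Big)\le e^{-u}.$$

*Proof.* Let $Y_t:=\mathbb I\{(S_{t-1},X_t)\in A\}$, and let $\mathbb E_t$ denote expectation given all bits up to time $t$. Since $r+k^*-1\ge k+1$, the variable $Y_t$ is a function of $S^*_{t-r+1},\dots,S^*_t$. Put $v(s):=\mathbb E[Y_t\mid S^*_{t-r+1}=s]\in[0,1]$. For $j\ge1$ the Markov property gives
$$\mathbb E_tY_{t+jb}=(Q^{jb-r+1}v)(S_t^*),\qquad\text{and}\qquad jb-r+1\ge jl_0 .$$
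Multiplication by $Q$ does not increase the difference between the largest and smallest entries of a vector. Multiplication by $Q^{l_0}$ leaves at most $\theta$ times that difference, because $Q^{l_0}$ is a constant matrix plus a nonnegative matrix with row sums $\theta$. Hence $\mathbb E_tY_{t+jb}$ lies in a nonrandom interval of length $\theta^j$. This also holds for $j=0$, with length $1$.

Let $T$ consist of the elements of $\{1,\dots,n\}$ in one residue class modulo $b$. For $t\in T$ put
$$G_t:=\sum_{t'\in T,\ t'\ge t}\mathbb E_tY_{t'}.$$
Then $G_t$ lies in a nonrandom interval of length $1/(1-\theta)$. Since $\mathbb E_tG_{t+b}=G_t-Y_t$ whenever $t,t+b\in T$, telescoping gives
$$Z_T:=\sum_{t\in T}\big(Y_t-P(A)\big)=\sum_{t\in T}\big(G_t-\mathbb E_{t-b}G_t\big),$$
where for the first element of $T$ we read $\mathbb E_{t-b}$ as $\mathbb E$.

Hoeffding's lemma [4] states that $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$ if $V$ lies in an interval of length $c$. Applying it conditionally to each term, starting from the last, we obtain
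$$\mathbb Ee^{\lambda Z_T}\le\exp\Big(\frac{\lambda^2|T|}{8(1-\theta)^2}\Big).$$
Hölder's inequality over the $b$ classes now gives
$$\mathbb Ee^{\lambda n(P_n(A)-P(A))}\le\prod_T\big(\mathbb Ee^{b\lambda Z_T}\big)^{1/b}\le e^{\lambda^2\kappa^2n/2}.$$
The claim follows from Markov's inequality with $\lambda=\pm\kappa^{-1}\sqrt{2u/n}$. ∎

## 5 Complexity of calibrated predictor

For each $N\ge1$, fix a partition of $\mathbb S_k$ into at most $N$ nonempty cells whose largest cell diameter is as small as possible. Let $\mathcal A_N$ be the class of sets
$$\bigcup_C\,C\times B_C,$$
where $C$ runs over the cells and each $B_C$ is a nonempty subset of $\{-1,1\}$. Then $|\mathcal A_N|\le3^N$. The next lemma takes the place of the covers of the class of margin functions.

**Lemma 2.** *Let $h\in\mathcal H$, $\gamma>0$ and $N=N_{2\gamma}$. There is a set $A\in\mathcal A_N$ with*
$$M_h^{(\gamma)}\subseteq A\subseteq M_h^{(5\gamma)}.$$

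*Proof.* A cover by $N$ balls of radius $2\gamma$ yields a partition into at most $N$ cells of diameter at most $4\gamma$. So the cells of the fixed partition also have diameter at most $4\gamma$. Take
$$B_C:=\{x:(s,x)\in M_h^{(\gamma)}\text{ for some }s\in C\}.$$
This set is nonempty because it contains $-h(s)$ for every $s\in C$. The first inclusion holds by construction. If $x\in B_C$, then by (3) some $s'$ with $h(s')\ne x$ is at distance less than $\gamma$ from a point of $C$. It is therefore at distance less than $5\gamma$ from every point of $C$, and (3) gives the second inclusion. ∎

The convention $\min\emptyset=\infty$ is immaterial here. If a constant $h$ is assigned a finite positive constant width instead, then $M_h^{(\gamma)}$ itself belongs to $\mathcal A_N$.

## 6 Stability of calibrated predictor

For a sensitivity value $0<\sigma\le1$ let $\phi_\sigma(\gamma):=\gamma(1+4\sigma)/\sigma^2$, and note that $\phi_\sigma(\gamma)\ge5\gamma$. The *performance discrepancy* is
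$$\Psi^{(\sigma)}(h,\gamma):=L_n^{(\gamma)}(h)-L_m^{(\phi_\sigma(\gamma))}(h).$$

**Definition 3.** *(Stability [7])* Given $\delta$ and a threshold $\epsilon$ that may depend on $\gamma_m$, the calibrated predictor is *$\epsilon$-stable with sensitivity $\sigma$* if $\mathbb P\big(\Psi^{(\sigma)}(h_m,\gamma_m)>\epsilon\big)\le\delta$.

Theorem 7 of [7] asserts stability with $\epsilon=r\rho\,\Delta(\gamma_m)$ for all $0<\sigma,\delta\le1$, where
$$\begin{aligned}\Delta(\gamma):={}&\sqrt{\frac2n\left(N_{\sigma\gamma/3}\ln\Big(2\Big\lceil\frac{3k}{\sigma\gamma}\Big\rceil+1\Big)+\ln\frac{2k}{\gamma\delta(1-\sigma)}\right)}\\&+\sqrt{\frac2m\left(N_{\gamma/3}\ln\Big(2\Big\lceil\frac{3k}{\gamma}\Big\rceil+1\Big)+\ln\frac{2k}{\gamma\delta(1-\sigma)}\right)}.\end{aligned}\tag{5}$$
For $\sigma=1$ this expression is read as $+\infty$.

## 7 Main result

**Theorem 4.** *Let $m,n\ge1$ and $0<\delta\le1$. With probability at least $1-\delta$, for all $h\in\mathcal H$, $\gamma>0$ and $0<\sigma\le1$,*
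$$\Psi^{(\sigma)}(h,\gamma)\le\kappa\left(\sqrt{\frac2n}+\sqrt{\frac2m}\right)\sqrt{N_{2\gamma}\ln6+\ln\frac2\delta}.\tag{6}$$

*Proof.* Put $u_N:=N\ln6+\ln(2/\delta)$. By Lemma 1, applied to each sample, the inequalities
$$P_n(A)-P(A)\le\kappa\sqrt{2u_N/n},\qquad P(A)-P_m(A)\le\kappa\sqrt{2u_N/m}\tag{7}$$
hold for all $N\ge1$ and all $A\in\mathcal A_N$, except with probability at most
$$\sum_{N\ge1}2\cdot3^Ne^{-u_N}=\delta\sum_{N\ge1}2^{-N}=\delta.$$
Given $h$ and $\gamma$, take $N$ and $A$ from Lemma 2. Then
$$\Psi^{(\sigma)}(h,\gamma)\le P_n\big(M_h^{(\gamma)}\big)-P_m\big(M_h^{(5\gamma)}\big)\le P_n(A)-P_m(A).$$
Adding the two inequalities in (7) gives (6). ∎

To obtain the theorem of [7], it remains to compare constants.

**Corollary 5.** *For every environment and all $0<\sigma,\delta\le1$, the calibrated predictor is $\kappa\Delta(\gamma_m)$-stable with sensitivity $\sigma$. Moreover $\kappa\le r\rho$, so that Theorem 7 of [7] holds as printed, unless*
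$$k^*=l_0=1\quad\text{and}\quad0<\theta<\frac1{2\sqrt{k+1}}.\tag{8}$$

*Proof.* For $0<\gamma\le k$ we have
$$N_{2\gamma}\le N_{\gamma/3}\le N_{\sigma\gamma/3},\qquad 6<2\Big\lceil\frac{3k}\gamma\Big\rceil+1\le2\Big\lceil\frac{3k}{\sigma\gamma}\Big\rceil+1,\qquad\frac2\delta\le\frac{2k}{\gamma\delta(1-\sigma)}.$$
So the right side of (6) is at most $\kappa\Delta(\gamma)$, which proves the first statement.

Since $\sqrt b\le b\le rl_0$, we have $\kappa\le r\rho$ whenever $l_0/(1-\theta)\le\rho$. In the third line of (1) this holds because $\theta=0$ and $l_0=k^*\le2^{k^*-1}$. In the second line it holds because, with $q:=\theta^{1/l_0}$,
$$1-\theta=(1-q)(1+q+\dots+q^{l_0-1})\ge l_0\,q^{l_0-1}(1-q).\tag{9}$$
In the first line, $l_0=1$ forces $k^*=1$, since a row of $Q$ has at most two positive entries. Then $b=r=k+1$ and $\rho=\theta/(1-\theta)$, so $\kappa\le r\rho$ exactly when $\theta\ge1/(2\sqrt{k+1})$. ∎

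*Remark 6.* Inequality (9) also holds for $l_0=1$. So if the first line of (1) is deleted and the second is used throughout case (i), the proof gives Theorem 7 of [7] with no exception. This replaces $\rho=\sum_{j\ge1}\theta^j$ by $\rho=\sum_{j\ge0}\theta^j$ when $l_0=1$. Since (6) is uniform in $(h,\gamma)$, it does not matter whether the same change is made in the penalty (4).

## 8 Nearly fair environments

The exception (8) cannot be dropped from Corollary 5.

**Proposition 7.** *Let $k^*=l_0=1$, $k\ge6$, $0<\theta\le1/(4k+5)$ and $\sigma=0.9$, and let the two samples be independent. There are $m=n$ and $\delta\in(0,1)$ for which the calibrated predictor is not $r\rho\,\Delta(\gamma_m)$-stable.*

*Proof.* The assumptions give $r\rho\le1/4$ and $\mu_0\ge14/29$. Let $s^+$ and $s^-$ be the words with all bits equal to $1$ and to $-1$, respectively. Define $g(s^-):=-1$ and $g(s):=1$ for $s\ne s^-$. Then $w_g(s^-)=1$. A step in the graph changes the number of ones by at most one, so
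$$w_g(s^+)=k\ge6>\phi_\sigma(1).$$
Call a transition $(s,x)$ *right* if $x=g(s)$ and *wrong* otherwise.

*The two samples.* The auxiliary chain on $\mathbb S_k$ that takes the right transition with probability $2/3$ is irreducible. By the ergodic theorem for finite chains, there is therefore a closed walk from $s^+$ which, at every state, takes the right transition strictly more often than the wrong one. Append loops at $s^+$ until they make up at least $9/10$ of the walk, and let $\ell$ be the resulting length.

Let $m=n$ be a multiple of $\ell$. Consider the outcome in which the first sample repeats this walk, while the second starts at $s^-$ and takes only wrong transitions. Each sample has $m+k$ bits, and all transition and stationary probabilities of the environment are at least $\mu_0$. So this outcome has probability at least $\mu_0^{2(m+k)}$. Put $\delta:=\frac12\mu_0^{2(m+k)}$.

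*The calibrated predictor.* For $\gamma\le1$, the error $L_m^{(\gamma)}(g)$ is the fraction of wrong transitions. On our outcome,
$$L_m^{(\gamma)}(h)\ge L_m^{(1)}(g)+1/\ell\qquad\text{if } h\ne g\text{ or }\gamma>1.$$
For $h\ne g$ this holds because $g$ follows the strict majority at every state. For $h=g$ and $\gamma>1$ it holds because the right transition at $s^-$ becomes a margin error.

By (4), $\xi$ is strictly decreasing in $\gamma$, and
$$\xi(m,1,\delta)-\xi(m,\gamma,\delta)\le r\rho\sqrt{2c_1/m}$$
for every $\gamma\in(0,k]$ and every $\delta$. The right side is less than $1/\ell$ for large $m$, and then $(h_m,\gamma_m)=(g,1)$.

*The discrepancy.* We have $L_n^{(1)}(g)=1$. The loops at $s^+$ are not errors at margin $\phi_\sigma(1)$, so $L_m^{(\phi_\sigma(1))}(g)\le1/10$. Thus $\Psi^{(\sigma)}(g,1)\ge0.9$. On the other hand, as $m\to\infty$, (5) gives
$$r\rho\,\Delta(1)\longrightarrow4r\rho\sqrt{\ln(1/\mu_0)}\le\sqrt{\ln(29/14)}<0.86.$$
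So for large $m$ the discrepancy exceeds $r\rho\,\Delta(\gamma_m)$ with probability at least $2\delta$. ∎

For parameters that satisfy (8) but are not covered by Proposition 7, we do not decide whether the printed constant is valid. The bound with $\kappa$ and the corrected statement in Remark 6 hold there as well.

## 9 Conclusions

The stability of a calibrated predictor follows from rounding its margin-error set to one of $3^N$ fixed sets and bounding the deviation of each set's frequency. The argument covers every predictor, margin and sensitivity value simultaneously. It replaces the complexity terms in (5) by $N_{2\gamma}\ln6$ and improves the dependence on $r$ from linear to square root. The constant $\rho$ of [7] must be corrected for nearly fair first-order chains, but the qualitative conclusion of [7] stands: a larger calibrated margin gives a smaller bound on the discrepancy.
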